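\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\vep}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Fb}{\overline{F}}

\begin{document}

\title[Limits of importance sampling by scaling]{On the limits of importance sampling by scaling for random walks with heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The tail of a sum of a fixed number of positive i.i.d.\ variables with a regularly varying density is estimated by importance sampling algorithms that only rescale draws from that density. A scale factor may be random and may depend on the threshold and the past, but not on the draw it multiplies. The smallest limiting normalized second moment in this class is determined. It equals one plus the chi-square distance from a Pareto law to the scale mixtures of the increment distribution, whatever the number of summands. It exceeds one if the density is positive on $(0,\infty)$. If also the logarithm of an increment $X$ has a log-concave density, it coincides with the upper bound of Hult and Svensson.

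When the sampling densities of such algorithms are admitted as control variates, asymptotically optimal relative error is attainable if and only if $EX^{\ii\theta}\neq0$ for all real $\theta$. For the density $(1+x)^{-2}$, the best limiting relative variance with these control variates and $K$ scale factors is of order $1/K$.
\end{abstract}

\maketitle

\section{Introduction}

One of the easiest ways to produce a large value in a simulation is to draw an ordinary value and multiply it by a large number. This requires neither an inverse distribution function nor a sampler for a conditional law. The purpose of this paper is to find out exactly how much accuracy can be had in this way when computing
\begin{align*}
 p_b=P(S_n>b),\qquad S_n=X_1+\dots+X_n.
\end{align*}
Throughout, $n\geq1$ is fixed and $b\to\infty$. The variables $X,X_1,\dots,X_n$ are independent and \emph{positive}, with common distribution function $F$ and tail $\Fb=1-F$. They have a density $f(x)=x^{-\alpha-1}L(x)$, where $\alpha>0$ and $L$ is slowly varying at $\infty$.

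Let $\hat p_b$ be one replication of an unbiased estimator. The mean of $N$ independent replications has relative error $N^{-1/2}(E\hat p_b^2/p_b^2-1)^{1/2}$. The estimator has \emph{bounded relative error} if the normalized second moment $E\hat p_b^2/p_b^2$ stays bounded as $b\to\infty$. It has \emph{asymptotically optimal} (or vanishing) \emph{relative error} if this ratio tends to $1$.

Vanishing relative error is known for several methods that make use of $\Fb$. The conditional Monte Carlo estimator of \cite{AK06} has this property by \cite{HK09}, and \cite{AK12} find the rate. For importance sampling, \cite{AKR05} tune parametric changes of measure common to all summands, and \cite{BJZ07} show that state-independent changes of measure are inefficient. \cite{DLW07} come arbitrarily close to asymptotic optimality with a state-dependent mixture of $f$ and a conditional distribution.

\cite{HS09} tune that conditional mixture so that its relative error vanishes. They also introduce \emph{scaling mixtures}, in which the large step is a draw from $f$ multiplied by $\lambda b$. For $f$ positive on $(0,\infty)$, with $L$ eventually bounded away from zero, they obtain
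\begin{align}\label{eq:HS}
 \limsup_{b\to\infty}\frac{E\hat p_b^2}{p_b^2}\leq
 \lambda^{-2\alpha}\int_{1/\lambda}^\infty\frac{\alpha^2}{x^{2\alpha+2}f(x)}\,dx .
\end{align}
For $f(x)=(1+x)^{-2}$ the best $\lambda$ gives $1+2/\sqrt3$. They suggest variations, such as scaling by the distance left to the threshold. Their analysis does not decide whether variations can lower the constant or bring it down to $1$. More recently, \cite{DM21} prove logarithmic efficiency for multiplicative transformations in a wide range of models. We know of no earlier lower bound for state-dependent scaling mixtures.

A standard refinement of mixture sampling, due to \cite{OZ00}, is to use the component densities as control variates. \cite{HO14} optimize the weights and coefficients for a given list of components. We therefore also ask what scaling can achieve with this refinement and a free choice of components.

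In this paper both questions are answered for all algorithms in which each step is a fresh draw from $f$ times a factor chosen before that draw is seen. Without control variates, the optimal limit of $E\hat p_b^2/p_b^2$ is
\begin{align}\label{eq:C}
 C(f)=\min_\nu\int_1^\infty\frac{\alpha^2y^{-2\alpha-2}}{\int\lambda^{-1}f(y/\lambda)\,\nu(d\lambda)}\,dy,
\end{align}
the minimum being over probability measures on $(0,\infty)$ (Theorem \ref{thm:main}). The constant is always finite, and it equals $1$ precisely when $X$ is a multiplicative factor of the Pareto law with tail $y^{-\alpha}$, $y>1$. This never happens if $f$ is positive on $(0,\infty)$. If, in addition, $\log X$ has a log-concave density, then $C(f)$ is the minimum over $\lambda$ of the bound \eqref{eq:HS} (Theorem \ref{thm:lc}). Thus $1+2/\sqrt3$ cannot be lowered by more components or by any dependence on the past.

With control variates the answer changes. Asymptotically optimal relative error is then attainable if and only if the Mellin transform $EX^{\ii\theta}$ has no real zero (Theorem \ref{thm:wiener}). The construction rests on the Tauberian theory of \cite{W32}, and the obstruction is a martingale shared by all scaling algorithms. For $f(x)=(1+x)^{-2}$ the transform has no zeros, and we show that the best limiting relative variance with $K$ scale factors is of order $1/K$ (Theorem \ref{thm:rate}).

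The algorithms are defined in Section \ref{sec:alg}, and Section \ref{sec:asym} identifies their minimal second moment. The constant is evaluated or bounded for several classes of densities in Section \ref{sec:ex}. Section \ref{sec:opt} treats asymptotic optimality, and Section \ref{sec:num} gives numerical values.

\section{Dynamic scaling algorithms}\label{sec:alg}

This section describes the class to which the lower bounds apply, and a simple member of it that gives the upper bounds. For $\lambda>0$ and a finite signed measure $\sigma$ on $(0,\infty)$, put
\begin{align*}
 f_\lambda(y)=\lambda^{-1}f(y/\lambda),\qquad f_\sigma(y)=\int f_\lambda(y)\,\sigma(d\lambda).
\end{align*}
Write $m(x)=f(x_1)\cdots f(x_n)$ and $A_b=\{x:x_1+\dots+x_n>b\}$. We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

\begin{alg}\label{alg:gen}
For $i=1,\dots,n$:
\begin{itemize}
\item choose a factor $\Lambda_i\in(0,\infty)$ by any randomized rule, which may depend on $f$, $n$, $b$ and everything generated so far;
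\item draw $\xi_i$ from $f$, independently of $\Lambda_i$ and the past, and put $X_i=\Lambda_i\xi_i$.
\end{itemize}
\end{alg}

If $\nu_i$ is the conditional law of $\Lambda_i$ given $X_1=x_1,\dots,X_{i-1}=x_{i-1}$, then the output $\mathbf X=(X_1,\dots,X_n)$ has density
\begin{align}\label{eq:g}
 g(x)=\prod_{i=1}^n f_{\nu_i}(x_i).
\end{align}
We call any such $g$ a \emph{scaling density}. Provided $g>0$ a.e.\ on $\{mI_{A_b}>0\}$, the \emph{scaling estimator}
\begin{align}\label{eq:est}
 \hat p_b=\frac{mI_{A_b}}{g}(\mathbf X)
\end{align}
is unbiased, with second moment $\int_{A_b}m^2/g$.

\begin{exmp}[Scaling mixture I of \cite{HS09}]
Here $\Lambda_i\in\{1,\lambda b\}$, with probabilities depending on $i$ and $S_{i-1}$. Factors proportional to $b-S_{i-1}$, and mixtures of any number of factors, are also instances of Algorithm \ref{alg:gen}. Their scaling mixture II and the transformations of \cite{DM21} are not, since there the factor depends on the draw. Some restriction of this kind is needed: if $\Lambda_i$ could depend freely on $\xi_i$, then every sampling distribution could be produced.
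\end{exmp}

Following \cite{OZ00}, let $g,g_1,\dots,g_k$ be scaling densities and $\beta_1,\dots,\beta_k$ real numbers. All of these, and $k$, may depend on $b$. With $\mathbf X$ drawn from $g$, the \emph{controlled scaling estimator} is
\begin{align}\label{eq:cv}
 \hat p_b=\frac{mI_{A_b}-\sum_j\beta_jg_j}{g}(\mathbf X)+\sum_j\beta_j .
\end{align}
We require $g>0$ a.e.\ where the numerator is nonzero, so that \eqref{eq:cv} is unbiased.

For the upper bounds it is enough to scale one summand. Placing the large step at a uniformly chosen index is a familiar device; see e.g.\ \cite{MJB}.

\begin{alg}\label{alg:one}
Let $\nu$ be a probability measure on $(0,\infty)$. Draw $n$ independent values from $f$. Independently, choose one index uniformly and draw $\Lambda$ from $\nu$. Multiply the chosen value by $b\Lambda$.
\end{alg}

This is an instance of Algorithm \ref{alg:gen}. Its density is $G_\nu$, where
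\begin{align*}
 G_\sigma(x)=\frac1n\sum_{i=1}^n b^{-1}f_\sigma(x_i/b)\prod_{l\neq i}f(x_l).
\end{align*}
Call $\nu$ \emph{defensive}, in the spirit of \cite{H95}, if for some $c>0$
\begin{align}\label{eq:def}
 f_\nu(y)\geq c\,y^{-1-5\alpha/4},\qquad y>1/n.
\end{align}
By regular variation there is $x_0$ such that $f(x)\geq x^{-1-5\alpha/4}$ for $x\geq x_0$. Hence every $\nu$ with an atom at $\lambda_*=1/(nx_0)$ is defensive. If $f$ is positive and continuous on $(0,\infty)$, an atom anywhere will do.

Let $\nu$ be defensive with finite support, and let $\sigma$ be a signed measure on that support. With $c_b=nbf(b)/\alpha$ and $\mathbf X$ generated by Algorithm \ref{alg:one},
\begin{align}\label{eq:one}
 \hat p_b=\frac{mI_{A_b}-c_bG_\sigma}{G_\nu}(\mathbf X)+c_b\,\sigma((0,\infty))
\end{align}
is a controlled scaling estimator whose controls are the components of the sampling mixture. For $\sigma=0$ it is a scaling estimator. The support condition holds because some coordinate exceeds $b/n$ on $A_b$.

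\section{Asymptotics of the minimal second moment}\label{sec:asym}

Given that a step exceeds $b$, its size divided by $b$ has approximately the Pareto density
\begin{align*}
 h(y)=\alpha y^{-\alpha-1}I\{y>1\}.
\end{align*}
We will show that efficiency is determined by how well $h$ is matched by dilates of $f$. Define
\begin{align*}
 D(\nu,\sigma)=\int_0^\infty\frac{(h-f_\sigma)^2}{f_\nu}\,dy,\qquad
 J(\nu)=D(\nu,0),\qquad C(f)=\inf_\nu J(\nu),
\end{align*}
where the infimum is over probability measures. For such $\nu$,
\begin{align}\label{eq:chi}
 J(\nu)=1+\int_0^\infty\frac{(h-f_\nu)^2}{f_\nu}\,dy .
\end{align}
Since $J(\delta_{\lambda_*})<\infty$ by \eqref{eq:def}, we have $1\leq C(f)<\infty$.

We use the following standard facts; see \citet[Section 1.5]{BGT} and \citet[Section VIII.8]{F71}. Put $h_b(y)=bf(by)/\Fb(b)$. By Karamata's theorem and Potter's bounds,
\begin{align}\label{eq:rv}
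 h_b(y)\to\alpha y^{-\alpha-1}\quad(y>0),\qquad
 h_b(y)\leq c\,y^{-1-3\alpha/4}\quad(y>1/n,\ b\text{ large}).
\end{align}
Moreover $p_b\sim n\Fb(b)\sim c_b$.

The first two lemmas give the upper bounds.

\begin{lem}\label{lem:upper}
For fixed $\nu$ and $\sigma$ as in \eqref{eq:one},
\begin{align*}
 \limsup_{b\to\infty}\frac1{p_b^2}\int\frac{(mI_{A_b}-c_bG_\sigma)^2}{G_\nu}\,dx\leq D(\nu,\sigma).
\end{align*}
In particular $\limsup\Var(\hat p_b)/p_b^2\leq D(\nu,\sigma)$, and $\limsup E\hat p_b^2/p_b^2\leq J(\nu)$ if $\sigma=0$.
\end{lem}

\begin{proof}
Up to a null set, $A_b$ is the disjoint union of the sets $A_b^i\subset A_b$ on which $x_i$ is the unique largest coordinate. Thus $mI_{A_b}-c_bG_\sigma=n^{-1}\sum u_i$ and $G_\nu=n^{-1}\sum v_i$, where
\begin{align*}
 u_i&=\big[nf(x_i)I_{A_b^i}-c_bb^{-1}f_\sigma(x_i/b)\big]\prod_{l\neq i}f(x_l),\\
 v_i&=b^{-1}f_\nu(x_i/b)\prod_{l\neq i}f(x_l).
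\end{align*}
The Cauchy--Schwarz inequality gives $(\sum u_i)^2/\sum v_i\leq\sum u_i^2/v_i$. By symmetry and the substitution $x_n=by$, the integral in the lemma is at most
\begin{align*}
 \int\frac{u_n^2}{v_n}\,dx
 =E\int_0^\infty\frac{[n\Fb(b)h_b(y)I_b(y)-c_bf_\sigma(y)]^2}{f_\nu(y)}\,dy .
\end{align*}
Here $I_b(y)=I\{(X_1,\dots,X_{n-1},by)\in A_b^n\}$, and the $X_l$ are independent with density $f$. We have $I_b(y)=0$ for $y\leq1/n$, and $I_b(y)\to I\{y>1\}$ for $y\neq1$.

Choose $M$ with $|\sigma|\leq M\nu$. By \eqref{eq:def} and \eqref{eq:rv}, the integrand divided by $p_b^2$ is, for large $b$, at most a constant times
\[
 y^{-1-\alpha/4}I\{y>1/n\}+M^2f_\nu(y).
\]
Dominated convergence completes the proof.
\end{proof}

\begin{lem}\label{lem:finite}
Let $\nu$ be a probability measure and $\sigma$ a signed measure with $|\sigma|\leq M\nu$ for some $M<\infty$. For every $\vep>0$ there are a finitely supported defensive $\nu'$ and a signed measure $\sigma'$ on its support such that $D(\nu',\sigma')\leq D(\nu,\sigma)+\vep$. If $\sigma=0$, one can take $\sigma'=0$.
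\end{lem}

\begin{proof}
Take measurable maps $T_k$ of $(0,\infty)$ into itself that have finite range and converge pointwise to the identity. Let $\nu_k$ and $\sigma_k$ be the images of $\nu$ and $\sigma$, so that $|\sigma_k|\leq M\nu_k$. The map $\lambda\mapsto f_\lambda$ is bounded and continuous into $L^1$. Hence $f_{\nu_k}\to f_\nu$ and $f_{\sigma_k}\to f_\sigma$ in $L^1$, and a.e.\ along a subsequence.

Fix $\eta\in(0,1)$ and put $\nu_k'=(1-\eta)\nu_k+\eta\delta_{\lambda_*}$. Then
\begin{align*}
 \frac{(h-f_{\sigma_k})^2}{f_{\nu_k'}}\leq\frac{2h^2}{\eta f_{\lambda_*}}+\frac{2M^2f_{\nu_k}}{1-\eta}.
\end{align*}
Along the subsequence the right side converges a.e.\ and in $L^1$. Its limit is zero a.e.\ where the limit of $f_{\nu_k'}$ is zero. By generalized dominated convergence,
\begin{align*}
 D(\nu_k',\sigma_k)\to D\big((1-\eta)\nu+\eta\delta_{\lambda_*},\sigma\big)\leq\frac{D(\nu,\sigma)}{1-\eta}.
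\end{align*}
Choose $\eta$ small and then $k$ large.
\end{proof}

For the lower bound we must allow factors of every order of magnitude. The next lemma shows that only factors of order $b$ help to produce the large step, and that the probability spent on them is lost to the ordinary steps.

\begin{lem}\label{lem:lsc}
Let probability measures $\nu_k$ converge vaguely on $(0,\infty)$ to a measure $\nu$ of mass $q\in[0,1]$. Let $h_k\to h$ pointwise on $(1,\infty)$ and $\vep_k\to0$. Then
\begin{align*}
 \liminf_{k\to\infty}\int_1^\infty\frac{h_k^2}{f_{\nu_k}}\,dy\geq J(\nu)\geq\frac{C(f)}q,\qquad
 \limsup_{k\to\infty}\int_0^{\vep_k}f_{\nu_k}\,dy\leq1-q .
\end{align*}
\end{lem}

\begin{proof}
Let $\tilde f$ be continuous with compact support in $(0,\infty)$. Then $\tilde f_{\nu_k}\to\tilde f_\nu$ pointwise, and boundedly on compact subsets of $(0,\infty)$. Also $\|f_\kappa-\tilde f_\kappa\|_1\leq\|f-\tilde f\|_1$ for every measure $\kappa$ of mass at most one. Approximating $f$ by such $\tilde f$ shows that $f_{\nu_k}\to f_\nu$ in $L^1([1/R,R])$ for every $R>1$.

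Every subsequence therefore has a further subsequence that converges a.e., and Fatou's lemma gives the first inequality. The second holds because $J(\nu)=J(\nu/q)/q$ for $q>0$, while $J(0)=\infty$. Finally, the limit superior is at most $1-\int_{1/R}^Rf_\nu$, which tends to $1-q$ as $R\to\infty$.
\end{proof}

We can now identify the optimal constant.

\begin{thm}\label{thm:main}
Let $V_n(b)$ be the infimum of $E\hat p_b^2$ over all scaling estimators \eqref{eq:est}. For every fixed $n\geq1$,
\begin{align*}
 \lim_{b\to\infty}\frac{V_n(b)}{p_b^2}=C(f).
\end{align*}
The infimum defining $C(f)$ is attained. For every $\vep>0$, Algorithm \ref{alg:one} with a suitable finitely supported $\nu$, not depending on $b$, has $\limsup E\hat p_b^2/p_b^2\leq C(f)+\vep$.
\end{thm}

\begin{proof}
Write $C=C(f)$. The last statement follows from Lemmas \ref{lem:upper} and \ref{lem:finite} with $\sigma=0$, and it gives $\limsup V_n(b)/p_b^2\leq C$. A minimizing sequence for $J$ has a vaguely convergent subsequence. By Lemma \ref{lem:lsc} its limit satisfies $C\geq J(\nu)\geq C/q$. Hence $q=1$ and $\nu$ is a minimizer.

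For the lower bound, define $V_k(b)$ for $k$ summands and every real $b$, and put $V_0(b)=I\{b<0\}$. A scaling density that violates the support condition makes $\int_{A_b}m^2/g$ infinite. So $V_k(b)$ is the infimum of this integral over all scaling densities, a set that does not depend on $b$. It follows that $V_k$ is nonincreasing. Also $V_k(b)\geq1$ for $b<0$. We prove by induction that
\begin{align}\label{eq:ind}
 \liminf_{b\to\infty}\frac{V_k(b)}{\Fb(b)^2}\geq k^2C .
\end{align}
This is trivial for $k=0$, so let $k\geq1$.

The first factor in \eqref{eq:g} can be written as $g_1(x)=b^{-1}f_\nu(x/b)$, where $\nu$ is the law of $\Lambda_1/b$. For fixed $x_1$, the remaining factors form a scaling density for $k-1$ summands. Hence, for $b>1$,
\begin{align}
 V_k(b)&\geq\inf_\nu\int_0^\infty\frac{f(x)^2}{g_1(x)}V_{k-1}(b-x)\,dx\nonumber\\
 &\geq\inf_\nu\Big[V_{k-1}(b)\int_0^{\sqrt b}\frac{f^2}{g_1}\,dx+\int_b^\infty\frac{f^2}{g_1}\,dx\Big]\nonumber\\
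 &\geq\inf_\nu\Big[V_{k-1}(b)\frac{F(\sqrt b)^2}{\int_0^{1/\sqrt b}f_\nu\,dy}+\Fb(b)^2\int_1^\infty\frac{h_b^2}{f_\nu}\,dy\Big].\label{eq:dp}
\end{align}
The last step uses the Cauchy--Schwarz inequality. For $k=1$ the first term in each bracket is omitted.

Take a sequence of thresholds along which the limit inferior in \eqref{eq:ind} is attained. Choose $\nu_b$ within $o(\Fb(b)^2)$ of the infimum in \eqref{eq:dp}. Along a subsequence, $\nu_b$ converges vaguely to a measure of some mass $q$. For $k=1$, Lemma \ref{lem:lsc} gives the lower bound $C/q\geq C$. For $k\geq2$, the lemma and the induction hypothesis give
\begin{align*}
 \liminf_{b\to\infty}\frac{V_k(b)}{\Fb(b)^2}\geq\frac{(k-1)^2C}{1-q}+\frac Cq\geq k^2C .
\end{align*}
This proves \eqref{eq:ind}, and the theorem follows from $p_b\sim n\Fb(b)$.
\end{proof}

\begin{rem}
Since $C(f)<\infty$, scaling gives bounded relative error without the assumptions that $f$ is everywhere positive and that $L$ is bounded away from zero.
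\end{rem}

\section{Examples}\label{sec:ex}

We next evaluate or bound $C(f)$ under different assumptions on the shape of $f$. On the logarithmic scale dilation becomes translation, so we introduce
\begin{align*}
 \varphi(t)=e^tf(e^t),\qquad \rho(t)=\alpha e^{-\alpha t}I\{t>0\},\qquad
 \varphi_\sigma(t)=\int\varphi(t-\log\lambda)\,\sigma(d\lambda).
\end{align*}
Then $\varphi$ is the density of $\log X$ and
\begin{align}\label{eq:log}
 D(\nu,\sigma)=\int_\R\frac{(\rho-\varphi_\sigma)^2}{\varphi_\nu}\,dt .
\end{align}

\subsection{Log-concavity on the logarithmic scale}
A change of variables shows that $J(\delta_\lambda)$ is the right side of \eqref{eq:HS}. The following result says that the best such bound is optimal among all scaling estimators.

\begin{thm}\label{thm:lc}
If $f$ is positive on $(0,\infty)$ and $\varphi$ is log-concave, then
\begin{align*}
 C(f)=\min_{\lambda>0}\ \lambda^{-2\alpha}\int_{1/\lambda}^\infty\frac{\alpha^2}{x^{2\alpha+2}f(x)}\,dx .
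\end{align*}
\end{thm}

The proof verifies a gradient condition of the kind used for mixing distributions by \cite{L83}. It uses the mechanism by which log-concave kernels preserve unimodality \citep{I56}.

\begin{proof}
The function $\log\varphi$ is finite and concave, and $t^{-1}\log\varphi(t)\to-\alpha$ as $t\to\infty$. All its slopes are therefore at least $-\alpha$. Thus $e^{\alpha t}\varphi(t)$ is nondecreasing, and $\log\varphi$ is Lipschitz on each half-line $[c,\infty)$. In particular $\rho(t)/\varphi(t-s)$ is bounded and nonincreasing in $t>0$. It follows that
\begin{align*}
 j(s)=J(\delta_{e^s})=\int_0^\infty\frac{\rho(t)^2}{\varphi(t-s)}\,dt
\end{align*}
is finite and can be differentiated under the integral sign. Since $\varphi$ vanishes at $\pm\infty$, Fatou's lemma gives $j(s)\to\infty$ as $|s|\to\infty$. Let $s_0$ be a minimizer of $j$, and put
\begin{align*}
 w(t)=\frac{\rho(t)^2}{\varphi(t-s_0)^2},\qquad d(s)=\int_0^\infty w(t)\varphi(t-s)\,dt .
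\end{align*}
Then $d(s_0)=j(s_0)$ and $d'(s_0)=-j'(s_0)=0$.

On $(0,\infty)$ we can write $w(t)=w(0+)-\kappa((0,t])$ with a finite positive measure $\kappa$. Fubini's theorem and differentiation yield
\begin{align*}
 d'(s)=\varphi(-s)\Big[w(0+)-\int_{(0,\infty)}\frac{\varphi(z-s)}{\varphi(-s)}\,\kappa(dz)\Big].
\end{align*}
By log-concavity the ratio in the integral is nondecreasing in $s$. So the bracket is nonincreasing and vanishes at $s_0$, and therefore $d(s)\leq j(s_0)$ for all $s$. For any probability measure $\nu$ this gives $\int w\varphi_\nu\,dt=\int d(\log\lambda)\,\nu(d\lambda)\leq j(s_0)$. By the Cauchy--Schwarz inequality,
\begin{align*}
 j(s_0)^2=\Big(\int\rho\sqrt w\,dt\Big)^2\leq J(\nu)\int w\varphi_\nu\,dt\leq J(\nu)\,j(s_0).
\end{align*}
Hence $J(\nu)\geq j(s_0)$.
\end{proof}

\begin{exmp}\label{ex:lomax}
The theorem applies to $f(x)=\alpha(1+x)^{-\alpha-1}$ for every $\alpha>0$. For $\alpha=1$,
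\begin{align*}
 J(\delta_\lambda)=\int_1^\infty\frac{(\lambda+y)^2}{\lambda y^4}\,dy=\frac\lambda3+1+\frac1\lambda .
\end{align*}
So $C(f)=1+2/\sqrt3$, the value that \cite{HS09} obtain with $\lambda=\sqrt3$.
\end{exmp}

\subsection{Nonincreasing densities}
Here there is a sharp lower bound in terms of the tail index alone.

\begin{thm}\label{thm:mono}
Let $r=(2\alpha+2)^{1/(2\alpha+1)}$. If $f$ is nonincreasing on $(0,\infty)$, then $C(f)\geq(\alpha+1)r/2$. Equality holds when $f(y)$ is proportional to $\max(y,r)^{-\alpha-1}$.
\end{thm}

\begin{proof}
Put $v(y)=h(y)/h(\max(y,r))$. The choice of $r$ gives
\[
 \int_0^rv^2\,dy=\frac{r(r^{2\alpha+1}-1)}{2\alpha+1}=r.
\]
The function $t\mapsto\int_0^t(v^2-1)\,dy$ decreases on $(0,1)$, increases on $(1,r)$ and vanishes on $[r,\infty)$. Hence $\int_0^tv^2\leq t$ for all $t$. Every $f_\nu$ is nonincreasing, and so is a mixture of uniform densities on intervals $(0,t)$. It follows that $\int v^2f_\nu\leq1$, and
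\begin{align*}
 J(\nu)\geq\Big(\int hv\,dy\Big)^2=\big(rh(r)+r^{-\alpha}\big)^2=(\alpha+1)^2r^{-2\alpha}=\frac{(\alpha+1)r}2 .
\end{align*}
For the stated density, $h/f=(\alpha+1)r^{-\alpha}v$, so $J(\delta_1)$ equals this bound.
\end{proof}

\subsection{General densities}
Up to absolute constants, $C(f)$ is the reciprocal of a concentration function.

\begin{thm}\label{thm:conc}
Let $Q=\sup_{x>0}P(x<X\leq e^{1/\alpha}x)$. Then
\[
 \frac{(1-e^{-1})^2}{Q}\leq C(f)\leq\frac2Q.
\]
\end{thm}

\begin{proof}
The interval $(1,e^{1/\alpha}]$ has mass $1-e^{-1}$ under $h$ and mass at most $Q$ under any $f_\nu$. The Cauchy--Schwarz inequality gives the lower bound.

By continuity the supremum is attained at some $x_*$. Let $U=\alpha\log(X/x_*)$, so that $P(0<U\leq1)=Q$. Let $T$ be independent of $X$ with density $\frac12\min(1,e^{-s})$, $s>-1$, and let $\nu$ be the law of $\Lambda=e^{T/\alpha}/x_*$. The density of $\alpha\log(\Lambda X)=T+U$ is at least $Qe^{-t}/2$ for $t>0$. In the same coordinate $h$ becomes $e^{-t}I\{t>0\}$. Hence $J(\nu)\leq2/Q$.
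\end{proof}

\begin{rem}
The idea of the lower bound also limits extensions beyond regular variation. For this remark, let $X>0$ have any subexponential distribution with a density and with $\liminf\Fb(2b)/\Fb(b)=0$. Examples are the lognormal and the heavy-tailed Weibull distributions. Then $\liminf\Fb(ab)/\Fb(b)=0$ for every $a>1$.

The event that some $X_i$ lies in $(b,ab]$ is contained in $A_b$, and its probability is at least $\Fb(b)-\Fb(ab)$. Under a scaling density its probability is at most $nQ_a$, where $Q_a=\sup_xP(x<X\leq ax)$. Thus $\limsup E\hat p_b^2/p_b^2\geq1/(n^3Q_a)$. Since $Q_a\to0$ as $a\downarrow1$, no scaling estimator \eqref{eq:est} has bounded relative error.
\end{rem}

\section{Reaching asymptotically optimal relative error}\label{sec:opt}

We now determine when the normalized second moment can be brought down to $1$, first without and then with control variates.

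\subsection{Without control variates}

\begin{cor}\label{cor:factor}
Scaling estimators \eqref{eq:est} with asymptotically optimal relative error exist if and only if there is a positive random variable $\Lambda$, independent of $X$, such that $P(\Lambda X>y)=y^{-\alpha}$ for $y\geq1$. In particular, they do not exist if $F(x)>0$ for all $x>0$.
\end{cor}

\begin{proof}
By Theorem \ref{thm:main} they exist if and only if $J(\nu)=1$ for some probability measure $\nu$. By \eqref{eq:chi} this means $f_\nu=h$ a.e. If $F$ is positive on $(0,\infty)$, then $P(\Lambda X\leq1)=EF(1/\Lambda)>0$, so $f_\nu\neq h$.
\end{proof}

\begin{exmp}[Log-gamma increments]
Let $\alpha\log X$ have the standard gamma distribution with shape $\gamma\in(0,1)$. Then $L(x)$ is a multiple of $(\log x)^{\gamma-1}$ for $x>1$. If $\alpha\log\Lambda$ is standard gamma with shape $1-\gamma$, then $\alpha\log(\Lambda X)$ is standard exponential. Hence $C(f)=1$.

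A single factor does much worse. We have $J(\delta_\lambda)=\infty$ for $\lambda>1$. Since the gamma density is decreasing, $J(\delta_\lambda)\geq J(\delta_1)=\Gamma(\gamma)\Gamma(2-\gamma)$ for $\lambda\leq1$. This tends to $\infty$ as $\gamma\to0$. Outside the setting of Theorem \ref{thm:lc}, a random factor can therefore improve on every fixed one by an arbitrarily large ratio.
\end{exmp}

\subsection{With control variates}
Control variates replace the convex hull of the dilates of $f$ by their linear span. Lower bounds then come from functions that are orthogonal to the dilates in use. Say that an estimator \eqref{eq:cv} \emph{has factors in} $B\subset(0,\infty)$ if every $\Lambda_i$ takes values in $B$, in the algorithms for all of $g,g_1,\dots,g_k$.

\begin{lem}\label{lem:mart}
For each $b$ let $B_b\subset(0,\infty)$ contain $1$, and let $\psi_b$ be a complex measurable function, with $\sup_b\|\psi_b\|_\infty<\infty$. Suppose that, for some $\tau>0$,
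\begin{align*}
 E\psi_b(\lambda X)=0,\qquad E|\psi_b(\lambda X)|^2\leq\tau,\qquad\lambda\in B_b .
\end{align*}
Then any controlled scaling estimators with factors in $B_b$ satisfy
\begin{align*}
 \liminf_{b\to\infty}\frac{\Var(\hat p_b)}{p_b^2}\geq\frac1{n\tau}\liminf_{b\to\infty}\Big|\int_1^\infty\psi_b(by)h(y)\,dy\Big|^2 .
\end{align*}
\end{lem}

\begin{proof}
Put $\Psi(x)=\sum_i\psi_b(x_i)$. Under each of $g,g_1,\dots,g_k$ the terms are martingale differences. Hence $\Psi$ has mean zero under each of these densities, and $\int|\Psi|^2g\leq n\tau$. The control variates thus drop out of the covariance:
\begin{align}\label{eq:cov}
 \int(\hat p_b-p_b)\Psi g\,dx=\int_{A_b}\Psi m\,dx .
\end{align}

We evaluate the right side under the original distribution. Let $N_b=\sum_jI\{X_j>b\}$. Both $I\{S_n>b\}$ and $N_b$ dominate $I\{N_b\geq1\}$, and all three have mean $n\Fb(b)+o(\Fb(b))$. So $E|I\{S_n>b\}-N_b|=o(\Fb(b))$. Since $\Psi$ is uniformly bounded and $E\psi_b(X)=0$,
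\begin{align*}
 \int_{A_b}\Psi m\,dx&=E[\Psi N_b]+o(\Fb(b))=nE[\psi_b(X);X>b]+o(\Fb(b))\\
 &=n\Fb(b)\Big(\int_1^\infty\psi_b(by)h(y)\,dy+o(1)\Big).
\end{align*}
The last step uses that $h_b\to h$ in $L^1(1,\infty)$, by \eqref{eq:rv}. The squared modulus of the left side of \eqref{eq:cov} is at most $n\tau\Var(\hat p_b)$, and the claim follows.
\end{proof}

For the construction, write $\hat u(\theta)=\int e^{\ii\theta t}u(t)\,dt$. We use Wiener's division lemma (\citealp{W32}; see \citealp[Section VIII.6]{K04}): if $\varphi,u\in L^1(\R)$, $\hat\varphi$ has no real zero and $\hat u$ has compact support, then $u=\varphi*s$ for some $s\in L^1(\R)$.

\begin{thm}\label{thm:wiener}
Fix $n\geq1$. Controlled scaling estimators \eqref{eq:cv} with asymptotically optimal relative error exist if and only if
\begin{align}\label{eq:mellin}
 EX^{\ii\theta}\neq0\quad\text{for all }\theta\in\R .
\end{align}
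More precisely:
\begin{itemize}
\item[(i)] If \eqref{eq:mellin} holds, then for every $\vep>0$ there are finitely supported $\nu$ and $\sigma$, not depending on $b$, for which \eqref{eq:one} satisfies $\limsup\Var(\hat p_b)/p_b^2\leq\vep$.
\item[(ii)] If $EX^{\ii\theta}=0$, then all controlled scaling estimators satisfy
\begin{align*}
 \liminf_{b\to\infty}\frac{\Var(\hat p_b)}{p_b^2}\geq\frac{\alpha^2}{n(\alpha^2+\theta^2)} .
\end{align*}
\end{itemize}
\end{thm}

\begin{proof}
(i) We have $\hat\varphi(\theta)=EX^{\ii\theta}$ and $\hat\rho(\theta)=\alpha/(\alpha-\ii\theta)$. Let $\omega$ be a real, even, smooth function with compact support that equals $1$ near $0$. Define a real Schwartz function $u_R$ by $\hat u_R(\theta)=\omega(\theta/R)\hat\rho(\theta)$. As $R\to\infty$, we have $\hat u_R\to\hat\rho$ and $\hat u_R'\to\hat\rho'$ in $L^2$. By Plancherel's theorem,
\begin{align}\label{eq:planch}
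 \int_\R(\rho-u_R)^2(1+t^2)\,dt\to0 .
\end{align}
Wiener's lemma gives $s_R\in L^1$ with $u_R=\varphi*s_R$. Taking real parts, we may assume that $s_R$ is real. Let $\sigma_R$ be the image of $s_R(t)\,dt$ under $t\mapsto e^t$. Then $\varphi_{\sigma_R}=u_R$, and $\sigma_R$ has total mass $\hat u_R(0)=1$.

The sampling measure must cover both $\sigma_R$ and the approximation error. Let $\nu_0$ be the law of $e^T$, with $T$ standard Cauchy, and put
\begin{align*}
 \nu_R=\frac12\nu_0+\frac{|\sigma_R|}{2\|s_R\|_1}.
\end{align*}
The inequality $1+(t-z)^2\leq2(1+t^2)(1+z^2)$ gives
\begin{align*}
 \varphi_{\nu_R}(t)\geq\frac1{2\pi}E\frac1{1+(t-\log X)^2}\geq\frac{c}{1+t^2},
\end{align*}
where $c>0$ depends on $f$ but not on $R$. By \eqref{eq:log} and \eqref{eq:planch}, $D(\nu_R,\sigma_R)\to0$. Fix $R$ with $D(\nu_R,\sigma_R)\leq\vep/2$. Since $|\sigma_R|\leq2\|s_R\|_1\nu_R$, Lemma \ref{lem:finite} gives finitely supported $\nu$ and $\sigma$, with $\nu$ defensive and $D(\nu,\sigma)\leq\vep$. Now (i) follows from Lemma \ref{lem:upper}.

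To obtain asymptotic optimality, apply (i) with $\vep=1/k$. Choose $b_k\uparrow\infty$ so that the $k$th estimator has relative variance at most $2/k$ for $b\geq b_k$, and use that estimator for $b_k\leq b<b_{k+1}$.

(ii) Apply Lemma \ref{lem:mart} with $B_b=(0,\infty)$, $\psi_b(x)=x^{\ii\theta}$ and $\tau=1$. Indeed, $E(\lambda X)^{\ii\theta}=0$ for all $\lambda>0$, and
\[
 \int_1^\infty(by)^{\ii\theta}h(y)\,dy=\frac{\alpha b^{\ii\theta}}{\alpha-\ii\theta}.\qedhere
\]
\end{proof}

\begin{exmp}
For $f(x)=\alpha(1+x)^{-\alpha-1}$ we have
\[
 EX^{\ii\theta}=\Gamma(1+\ii\theta)\Gamma(\alpha-\ii\theta)/\Gamma(\alpha)\neq0.
\]
Asymptotically optimal relative error is therefore attainable with control variates, although by Corollary \ref{cor:factor} it is not attainable without them. Condition \eqref{eq:mellin} also holds whenever $\log X$ is infinitely divisible.
\end{exmp}

\begin{exmp}
Smoothness and log-concavity do not imply \eqref{eq:mellin}. For $0<\alpha<1$ let
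\begin{align*}
 f(x)=\frac{c\,x^{-\alpha-1}}{1+e^{1/x}},\qquad x>0,
\end{align*}
with $c$ the normalizing constant. This density satisfies the assumptions of Theorem \ref{thm:lc}. With $s=\alpha-\ii\theta$,
\begin{align*}
 EX^{\ii\theta}=c\int_0^\infty\frac{u^{s-1}}{1+e^u}\,du=c\,\Gamma(s)(1-2^{1-s})\zeta(s),
\end{align*}
which vanishes exactly when $\zeta(s)=0$. For $\alpha=1/2$, the zero at $\theta=14.134\ldots$ shows that all controlled scaling estimators have $\liminf\Var(\hat p_b)/p_b^2\geq1/(801n)$.

The statement that asymptotically optimal controlled scaling estimators exist for every $\alpha\in(1/2,1)$ in this family is equivalent to the Riemann hypothesis. The kernel, and the idea of combining it with Wiener's theorem, are due to \cite{S53}.
\end{exmp}

\subsection{The number of scale factors}
Theorem \ref{thm:wiener} gives no rate. For the density worked out by \cite{HS09}, the rate can be determined.

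\begin{thm}\label{thm:rate}
Let $f(x)=(1+x)^{-2}$ and $n,K\geq1$. Let $W_K(b)$ be the infimum of $\Var(\hat p_b)/p_b^2$ over controlled scaling estimators with factors in a set consisting of $1$ and at most $K$ other numbers, which may depend on $b$. Then
\begin{align*}
 \frac1{288\,n(K+1)}\leq\liminf_{b\to\infty}W_K(b)\leq\limsup_{b\to\infty}W_K(b)\leq\frac{32}K .
\end{align*}
\end{thm}

\begin{proof}
Here $f_\lambda(y)=\lambda(\lambda+y)^{-2}$ and $h(y)=y^{-2}I\{y>1\}$.

\emph{Upper bound.} The substitution $u=1/(1+y)$ turns $f(y)\,dy$ into Lebesgue measure on $(0,1)$, and
\begin{align*}
 \frac hf=v(u):=\frac{I\{u<1/2\}}{(1-u)^2},\qquad
 \frac{f_{1+a}}f=\frac{1+a}{(1+au)^2}.
\end{align*}
The function $v$ has total variation $7$ on $[0,1]$. With $u=(1+\cos t)/2$, its $k$th cosine coefficient on $[0,\pi]$ is therefore at most $14/(\pi k)$ in absolute value. Let $P(u)$ be the sum of the terms with $k<K$. It is a polynomial in $u$ of degree less than $K$. By Parseval's identity and $|du/dt|\leq1/2$,
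\begin{align*}
 \int_0^1(v-P)^2\,du\leq\frac\pi4\sum_{k\geq K}\frac{196}{\pi^2k^2}\leq\frac{98}{\pi K}<\frac{32}K .
\end{align*}

Let $\nu_\eta$ be uniform on $\{1+j\eta:0\leq j<K\}$; it is defensive. As $\eta\downarrow0$, the $k$th forward difference quotient of $a\mapsto(1+au)^{-2}$ at $0$, with step $\eta$, converges to $(-1)^k(k+1)!\,u^k$ uniformly on $[0,1]$. Hence there are signed measures $\sigma_\eta$ on the support of $\nu_\eta$ with $f_{\sigma_\eta}/f\to P$ uniformly. Also $f_{\nu_\eta}/f\to1$ uniformly. Thus
\begin{align}\label{eq:poly}
 D(\nu_\eta,\sigma_\eta)\to\int_0^1(v-P)^2\,du .
\end{align}
Fix a small $\eta$ and apply Lemma \ref{lem:upper}.

\emph{Lower bound.} We construct a function that is concentrated near the jump of $h$ and orthogonal to all the dilates in use. Write the factors, including $1$, as $b\lambda_0,\dots,b\lambda_K$, with repetitions if necessary. Put $\delta=1/(24(K+1))$ and
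\begin{align*}
 \Pi(z)=\prod_{j=0}^K\Big(\frac{z-\ii\sqrt{\lambda_j}}{z+\ii\sqrt{\lambda_j}}\Big)^2,\qquad
 H(z)=\frac{\delta^3}{(z-1+\ii\delta)^3}.
\end{align*}
For real $z\neq0$ we have $|H(z)|\leq1$, $|\Pi(z)|=1$ and
\begin{align}\label{eq:bl}
 |\Pi'(z)|=\sum_{j=0}^K\frac{4\sqrt{\lambda_j}}{z^2+\lambda_j}\leq\frac{2(K+1)}{|z|}.
\end{align}
Define $\chi(y)=(\Pi H)(\sqrt y)-(\Pi H)(-\sqrt y)$ and $\psi_b(x)=\chi(x/b)$. Then $|\psi_b|\leq2$, and for every integrable function $r$,
\begin{align}\label{eq:sub}
 \int_0^\infty\chi(y)r(y)\,dy=\int_\R2z\,\Pi(z)H(z)\,r(z^2)\,dz .
\end{align}

Take $r=f_{\lambda_j}$. The double pole of $r(z^2)$ at $\ii\sqrt{\lambda_j}$ is cancelled by $\Pi$. The integrand on the right is then analytic in the closed upper half-plane and is $O(|z|^{-6})$. By Cauchy's theorem, $E\psi_b(b\lambda_jX)=0$.

Next, $\sqrt{\lambda X}$ has density $2z\lambda(\lambda+z^2)^{-2}\leq1/(2z)$, which is at most $1$ for $z\geq1/2$. For real $z\leq1/2$ we have $|H(z)|\leq8\delta^3$. Since $\int_\R|H|^2=3\pi\delta/8$,
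\begin{align*}
 E|\psi_b(b\lambda X)|^2\leq2\Big(\frac{3\pi\delta}8+128\delta^6\Big)\leq3\delta,\qquad\lambda>0 .
\end{align*}

Finally, \eqref{eq:sub} with $r=h$ gives $\int\chi h\,dy=2\int_{|z|>1}z^{-3}\Pi H\,dz$. By \eqref{eq:bl},
\[
 |z^{-3}\Pi(z)-\Pi(1)|\leq5(K+1)(z-1),\qquad z\geq1.
\]
Direct integration shows that
\begin{align*}
 \int_1^\infty H\,dz=-\frac\delta2,\qquad
 \int_1^\infty(z-1)|H|\,dz=\delta^2,\qquad
 \int_{-\infty}^{-1}\frac{|H|}{|z|^3}\,dz\leq\frac{\delta^3}{16}.
\end{align*}
Consequently
\begin{align*}
 \Big|\int\chi h\,dy\Big|\geq2\Big(\frac\delta2-5(K+1)\delta^2-\frac{\delta^3}{16}\Big)\geq\frac\delta2 .
\end{align*}
These estimates are uniform in the $\lambda_j$. Lemma \ref{lem:mart} with $\tau=3\delta$, applied to estimators within $o(1)$ of the infimum, gives $\liminf W_K(b)\geq\delta/(12n)$.
\end{proof}

\section{Numerical values}\label{sec:num}

Table \ref{tab} lists the optimal constants for three densities covered by Theorem \ref{thm:lc}. The entries come from closed formulas, not from simulation. The last column is the smallest limit of $\sqrt N$ times the relative error of $N$ independent replications of a scaling estimator \eqref{eq:est}.

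\begin{table}[ht]
\caption{Optimal constants without control variates. In the last row $a=\lambda^\alpha$.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}
\hline
$f(x)$ & $J(\delta_\lambda)$ & minimizer & $C(f)$ & $\sqrt{C(f)-1}$\\
\hline
$(1+x)^{-2}$ & $\lambda/3+1+1/\lambda$ & $\lambda=\sqrt3$ & 2.155 & 1.075\\
$\frac2\pi(1+x^2)^{-1}$ & $\frac\pi2(\lambda/3+1/\lambda)$ & $\lambda=\sqrt3$ & 1.814 & 0.902\\
$\alpha x^{-\alpha-1}e^{-x^{-\alpha}}$ & $(e^a-1)/a^2$ & $a\approx1.594$ & 1.544 & 0.738\\
\hline
\end{tabular}
\end{table}

For the first density and $N=10^4$, the limiting relative error cannot be below about $1.07\%$. Table 2 of \cite{HS09} reports, for $n=5$, a standard error of $1.07\cdot10^{-7}$ at a probability of $1.0001\cdot10^{-5}$. Their scaling mixture thus already performs at this limit.

For the same density, take $P$ in \eqref{eq:poly} to be the best linear approximation of $v$ in $L^2(0,1)$. This shows that two scale factors with control variates give a limiting relative variance of at most
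\[
 \tfrac43-3(2\log2-1)^2+\vep\approx0.886+\vep
\]
for any $\vep>0$. Without control variates, no number of factors gives less than $2/\sqrt3\approx1.155$. These comparisons concern the variance per replication. They do not account for computing time or for the cost of finding the coefficients.

\begin{thebibliography}{99}

\bibitem[Asmussen and Kortschak(2012)]{AK12}
S.~Asmussen and D.~Kortschak. On error rates in rare event simulation with heavy tails. \emph{Proceedings of the 2012 Winter Simulation Conference}, 2012.

\bibitem[Asmussen and Kroese(2006)]{AK06}
S.~Asmussen and D.~P.~Kroese. Improved algorithms for rare event simulation with heavy tails. \emph{Adv. Appl. Probab.} 38, 545--558, 2006.

\bibitem[Asmussen et~al.(2005)]{AKR05}
S.~Asmussen, D.~P.~Kroese and R.~Y.~Rubinstein. Heavy tails, importance sampling and cross-entropy. \emph{Stoch. Models} 21, 57--76, 2005.

\bibitem[Bassamboo et~al.(2007)]{BJZ07}
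A.~Bassamboo, S.~Juneja and A.~Zeevi. On the inefficiency of state-independent importance sampling in the presence of heavy tails. \emph{Oper. Res. Lett.} 35, 251--260, 2007.

\bibitem[Bingham et~al.(1987)]{BGT}
N.~H.~Bingham, C.~M.~Goldie and J.~L.~Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[Deo and Murthy(2021)]{DM21}
A.~Deo and K.~Murthy. Achieving efficiency in black-box simulation of distribution tails with self-structuring importance samplers. arXiv:2102.07060, 2021.

\bibitem[Dupuis et~al.(2007)]{DLW07}
P.~Dupuis, K.~Leder and H.~Wang. Importance sampling for sums of random variables with regularly varying tails. \emph{ACM Trans. Model. Comput. Simul.} 17(3), 2007.

\bibitem[Feller(1971)]{F71}
W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.

\bibitem[Hartinger and Kortschak(2009)]{HK09}
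J.~Hartinger and D.~Kortschak. On the efficiency of the Asmussen--Kroese-estimator and its application to stop-loss transforms. \emph{Bl\"atter der DGVFM} 30, 363--377, 2009.

\bibitem[He and Owen(2014)]{HO14}
H.~Y.~He and A.~B.~Owen. Optimal mixture weights in multiple importance sampling. arXiv:1411.3954, 2014.

\bibitem[Hesterberg(1995)]{H95}
T.~Hesterberg. Weighted average importance sampling and defensive mixture distributions. \emph{Technometrics} 37, 185--194, 1995.

\bibitem[Hult and Svensson(2009)]{HS09}
H.~Hult and J.~Svensson. On importance sampling with mixtures for random walks with heavy tails. arXiv:0909.3333, 2009.

\bibitem[Ibragimov(1956)]{I56}
I.~A.~Ibragimov. On the composition of unimodal distributions. \emph{Theory Probab. Appl.} 1, 255--260, 1956.

\bibitem[Katznelson(2004)]{K04}
Y.~Katznelson. \emph{An Introduction to Harmonic Analysis}, 3rd ed. Cambridge University Press, 2004.

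\bibitem[Lindsay(1983)]{L83}
B.~G.~Lindsay. The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.} 11, 86--94, 1983.

\bibitem[Murthy et~al.(2012)]{MJB}
K.~R.~A.~Murthy, S.~Juneja and J.~Blanchet. State-independent importance sampling for random walks with regularly varying increments. arXiv:1206.3390, 2012.

\bibitem[Owen and Zhou(2000)]{OZ00}
A.~Owen and Y.~Zhou. Safe and effective importance sampling. \emph{J. Amer. Statist. Assoc.} 95, 135--143, 2000.

\bibitem[Salem(1953)]{S53}
R.~Salem. Sur une proposition \'equivalente \`a l'hypoth\`ese de Riemann. \emph{C. R. Acad. Sci. Paris} 236, 1127--1128, 1953.

\bibitem[Wiener(1932)]{W32}
N.~Wiener. Tauberian theorems. \emph{Ann. of Math.} 33, 1--100, 1932.

\end{thebibliography}

\end{document}
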